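# Barriers Between the Flat Outputs of Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any two flat outputs of a discrete-time system are related by an invertible time-invariant transformation with finitely many shifts. We study these transformations locally around an equilibrium. Under constant-rank assumptions, all forward-flat outputs of a system are obtained from a single one by replacing one component at a time. With shifts in both directions, a different structure appears. For every smooth flat system with $m\ge2$ inputs we construct partitions of the set of flat outputs, called barriers, which are arranged like the edges of a tree. A transformation that crosses a barrier changes at least $m$ components at once, even if redundant inputs are added. It also needs both forward- and backward-shifts, and no number of shifts suffices for all barriers. Recording the barriers crossed gives a homomorphism from the group of all transformations onto a free product of infinitely many groups of order two. Hence this group is not generated, even up to conjugation, by the transformations that keep a component, those that shift in one direction only, and those of bounded order.

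## I. Introduction

Flatness, due to Fliess, Lévine, Martin and Rouchon [1], reduces the trajectories of a control system to the freely assignable trajectories of a flat output. A flat output is never unique, and its choice affects both the planning of trajectories and the linearizing feedback. One would therefore like to obtain all flat outputs from a known one by simple rules. For linear flat outputs of linear systems the Euclidean algorithm provides such rules, see e.g. [2]. For rational transformations of two variables in continuous time, Ollivier [3] answered a question of Ritt by showing that de Jonquières transformations do not suffice.

In discrete time, Diwold, Kolar and Schöberl [4] defined flatness as a one-to-one correspondence with the trajectories of a trivial system, allowing shifts in both directions. They named the systematic construction of flat outputs as an open task. For the subclass of forward-flat systems, a geometric test and a construction of flat outputs are given in [5], [6]. A counterpart for backward-flat systems is given in [7], and linearizing prolongations and prelongations are constructed in [8]. These results produce or use particular flat outputs. They do not describe how all flat outputs of a system are related.

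The present paper addresses this question for smooth time-invariant systems near an equilibrium. Under constant-rank assumptions, we first show that any two forward-flat outputs are connected by replacing single components (Theorem 1). For the general notion of [4] and every $m\ge2$, we then divide the flat outputs by barriers which never cross each other (Theorem 2). The barriers between two flat outputs spell a word in a free product of infinitely many groups of order two. This word is multiplicative under composition, and every word occurs (Theorem 3). It is trivial whenever the two flat outputs share a component or are related by shifts in one direction only.

It follows that some flat outputs remain out of reach even if one has all transformations of fewer than $m$ components, all one-sided transformations, and all transformations up to a given order. Redundant inputs do not help (Corollaries 1 and 2). These statements need no rank assumptions beyond submersivity.

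From [3] we borrow the idea of obtaining a transformation from an auxiliary flat system. Differentiating with respect to extreme shifts, as in Lemma 2, follows the proof of the ruled-manifold criterion [9]. Theorem 1 is a smooth counterpart of results on one-sided shifts over finite alphabets [10]. The statement of Theorem 3 is modeled on the quotients of Cremona groups in [11], [12], which rest on the Sarkisov program. Our proof uses Lie brackets instead.

Section II introduces the transformations and treats forward-flat outputs. Section III constructs the barriers, determines their arrangement and derives the invariant.

## II. Transformations Between Flat Outputs

We consider systems
$$x^+=f(x,u),\qquad \dim(x)=n,\quad \dim(u)=m, \tag{1}$$
with smooth $f$ and $\operatorname{rank}(\partial_{(x,u)}f)=n$. The case $n=0$ is the trivial system.

As in [4], we complete $f$ by functions $\zeta=g(x,u)$ to a local diffeomorphism and describe trajectories by the coordinates $(\dots,\zeta_{[-1]},x,u,u_{[1]},\dots)$. A *function* is a smooth germ at a fixed equilibrium which depends on finitely many coordinates. The forward-shift $\delta$ acts invertibly on functions, and we write $h_{[k]}=\delta^k(h)$ for $k\in\mathbb Z$.

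### A. Flat Outputs and Steps

**Definition 1.** An $m$-tuple $y$ of functions is a *flat output* if $x$ and $u$ are functions of finitely many shifts $y_{[k]}$. It is a *forward-flat output* if it depends only on $x,u,u_{[1]},\dots$ and only shifts with $k\ge0$ are needed.

Up to a common shift of the components, the first notion is that of [4]. At the equilibrium, the differentials of all functions form a module of rank $m$ over $\mathbb R[\delta,\delta^{-1}]$. The $m$ elements $\mathrm dy^j$ generate it and are hence a basis. Thus the $y^j_{[k]}$ can be used as coordinates.

**Definition 2.** Let $y=(p,z)$ and $\bar y=(\bar p,z)$ be flat outputs, possibly after reordering their components, where $z$ may be empty. Write
$$\bar p=\Phi(p_{[-r_1]},\dots,p_{[r_2]};z),\qquad p=\bar\Phi(\bar p_{[-\bar r_1]},\dots,\bar p_{[\bar r_2]};z), \tag{2}$$
where any finite number of shifts of $z$ may occur. We call (2) a *step* of *size* $\dim(p)$, *forward order* $r_2+\bar r_2$ and *backward order* $r_1+\bar r_1$.

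Any two flat outputs are related by a step of size $m$. For two forward-flat outputs it has backward order zero. For two backward-flat outputs in the sense of [7] it has forward order zero.

If flat outputs are normalized to vanish at the equilibrium, the steps $y\mapsto\Phi(y)$ of size $m$ form a group $G_m$ under composition. This is the group of local one-to-one correspondences of the trivial system with itself. For every flat system with $m$ inputs, it acts simply transitively on the normalized flat outputs.

### B. Forward-Flat Outputs

We write $y\sim\bar y$ if two forward-flat outputs are joined by finitely many steps of size one through forward-flat outputs. For example,
$$(z,v)\sim(z,\tilde v)\quad\text{if}\quad \tilde v=\phi(v,z,z_{[1]},\dots)\ \text{ with } \partial_v\phi \text{ regular}. \tag{3}$$
Indeed, after reordering, all leading principal minors of $\partial_v\phi$ are nonzero, and the components of $v$ can be replaced in turn.

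We use the decompositions of [5], [6]. Suppose that a state- and input transformation brings a system $\Sigma$ into the form
$$x_1^+=f_1(x_1,x_2,\hat u),\qquad x_2^+=u_2. \tag{4}$$
The first equation, with state $x_1$ and input $(x_2,\hat u)$, is then called a *reduction* of $\Sigma$. Its variables are functions on the trajectories of $\Sigma$, and it has the same forward-flat outputs.

Let $\Delta$ be the pushforward by $f$ of the largest projectable subdistribution of $\operatorname{span}\{\partial_u\}$. It is involutive [6, Theorem 4]. In (4) we have $\operatorname{span}\{\partial_{x_2^+}\}\subset\Delta$, and we call the reduction *maximal* if equality holds.

**Definition 3.** A system with $n=0$ is *regular*. A system with $n>0$ is regular if $\operatorname{rank}(\partial_uf)$ and $\dim(\Delta)$ are locally constant, $\Delta\ne0$, and a maximal reduction is regular.

Thus a regular system is one that passes the forward-flatness test of [6] with constant ranks.

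Now let $y=\varphi(x,u,\dots,u_{[q]})$ be a forward-flat output, and assume that the functions
$$x,\ u,\dots,u_{[q]},\ y,\dots,y_{[k]} \tag{5}$$
have constant rank for every $k\ge0$. As in the dynamic extension algorithm, they generate the state of a system $\Sigma^{(k)}$. Namely, $\Sigma^{(0)}$ arises by prolonging all inputs $q+1$ times. To obtain $\Sigma^{(k+1)}$, take a maximal set of components of $y_{[k+1]}$ that are independent with respect to the input of $\Sigma^{(k)}$, introduce them as inputs, and prolong them once. Then $\Sigma^{(k)}$ is a reduction of $\Sigma^{(k+1)}$. For large $k$, $\Sigma^{(k)}$ is the Brunovsky system with state $(y,\dots,y_{[k]})$.

We call $y$ *regular* if the ranks of (5) are constant and all $\Sigma^{(k)}$ are regular. These systems are forward-flat and have no redundant inputs. By [6, Theorem 9], such systems pass the test whenever its ranks are constant. So regularity of $y$ consists of finitely many constant-rank conditions.

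**Theorem 1.** *Any two regular forward-flat outputs $y,\bar y$ of a system (1) satisfy $y\sim\bar y$.*

*Proof.* We begin with a normal form. Suppose that $\partial_uf$ has constant rank and that, for a splitting $x=(x_1,x_2)$, its image contains $\operatorname{span}\{\partial_{x_2^+}\}$. Then $\partial_uf_1$ has the constant rank $\operatorname{rank}(\partial_uf)-\dim(x_2)$. As new inputs take a maximal set $u_1$ of components of $f_1$ that are independent with respect to $u$, the functions $u_2=f_2$, and further functions $v$. This gives
$$x_1^+=f_1(x_1,x_2,u_1),\qquad x_2^+=u_2, \tag{6}$$
where the inputs $v$ are redundant.

For a regular system $\Sigma$ with $n>0$, apply this with $\operatorname{span}\{\partial_{x_2^+}\}=\Delta$. Let $\Sigma_0$ be the first equation of (6) with input $(x_2,u_1)$. The state of any maximal reduction consists of first integrals of $\Delta$, and its state and input together determine $x$ and $x_1^+$. Hence every maximal reduction is, up to a state- and input transformation, the system $\Sigma_0$ with redundant inputs $\tilde v(x,u_1,u_2,v)$, where $\partial_v\tilde v$ is regular. Redundant inputs do not change $\Delta$ and can be carried along in every reduction. So $\Sigma_0$ and all maximal reductions are regular.

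Let $\mathcal C(\Sigma)$ be the set of inputs of the trivial systems reached from $\Sigma$ by maximal reductions and input transformations. Its elements are forward-flat outputs of $\Sigma$.

*(i) Any two elements of $\mathcal C(\Sigma)$ are related by $\sim$.* We use induction on $n$. The case $n=0$ is (3). For $n>0$ fix $z\in\mathcal C(\Sigma_0)$. Each element of $\mathcal C(\Sigma)$ belongs to the set $\mathcal C$ of some maximal reduction. That set also contains $(z,\tilde v)$, and the two elements are related by the induction hypothesis. Since $x,u_1,u_2$ are functions of $z$ and its forward-shifts, (3) gives $(z,\tilde v)\sim(z,v)$.

*(ii) If $\Sigma'$ is a reduction of $\Sigma$ and both are regular, then $\mathcal C(\Sigma)\cap\mathcal C(\Sigma')\ne\emptyset$.* We use induction on the sum of the state dimensions. The claim is clear if they are equal. Otherwise write $\Sigma$ as in (4). The first integrals $x_{11}$ of $\Delta$ depend only on $x_1$, so we may take $x_1=(x_{11},x_{12})$. The matrix $\partial_{\hat u}f_1$ has constant rank, and its image contains $\operatorname{span}\{\partial_{x_{12}^+}\}$. By the normal form, a transformation of $\hat u$ depending on $(x,\hat u)$ yields
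$$x_{11}^+=f_{11}(x,u_{11}),\qquad x_{12}^+=u_{12},\qquad x_2^+=u_2 .$$
The first equation is a maximal reduction $\Sigma''$ of $\Sigma$ and also a reduction of $\Sigma'$. By induction $\mathcal C(\Sigma')$ meets $\mathcal C(\Sigma'')\subset\mathcal C(\Sigma)$.

Finally, let $\Sigma$ be the system (1). Undoing a prolongation of all inputs is a maximal reduction, so $\mathcal C(\Sigma)\subset\mathcal C(\Sigma^{(0)})$. For large $k$ we have $y\in\mathcal C(\Sigma^{(k)})$. By (i) and (ii), $y$ is related to every element of $\mathcal C(\Sigma)$. The same holds for $\bar y$. ∎

## III. Barriers and a Multiplicative Invariant

From now on $m\ge2$, and shifts in both directions are allowed. We compute with the Taylor series of functions at the equilibrium. They form an integral domain, whose quotient field we denote by $\mathcal K$. Dependence on a variable always refers to the Taylor series.

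A flat output $y$ defines commuting derivations $\partial^j_k=\partial/\partial y^j_{[k]}$ of $\mathcal K$. For a tuple $h$, let $\operatorname{top}_jh$ and $\operatorname{bot}_jh$ be the largest and the smallest $k$ with $\partial^j_kh\neq0$. If there is no such $k$, they are $-\infty$ and $+\infty$, respectively. For a block $p$ of components, $\operatorname{top}_p$ is the maximum of the corresponding $\operatorname{top}_j$.

Let $\mathcal T$ be the space of finite $\mathcal K$-linear combinations of the $\partial^j_k$. It is closed under Lie brackets. By the chain rule and (2), it does not depend on $y$. The shift acts on $\mathcal T$ by $\sigma Z=\delta\circ Z\circ\delta^{-1}$, so that $\sigma\partial^j_k=\partial^j_{k+1}$.

### A. A System with Two Types of Flat Outputs

For $w=(w^0,\dots,w^{m-1})$ define the $(m-1)$-tuples
$$P=(w^1,\dots,w^{m-1}),\qquad Q=(w^0,\ w^2-w^0w^1,\ \dots,\ w^{m-1}-w^0w^{m-2}).$$
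Both $(P,w^0)$ and $(Q,w^1)$ are polynomial coordinate systems. In the first, $Q$ is affine in $w^0$. In the second, $P$ is affine in $w^1$. The kernels of $\mathrm dP$ and $\mathrm dQ$ are spanned, respectively, by
$$X=\partial_{w^0},\qquad Y=\sum_{i=1}^{m-1}(w^0)^{i-1}\partial_{w^i}.$$
The $m$ vector fields $X,Y,\operatorname{ad}_XY,\dots,\operatorname{ad}_X^{m-2}Y$ are linearly independent everywhere.

Put $N=2(m-1)^2$. For $d\ge1$ consider the system $\Sigma_d$ given by
$$\begin{aligned}\xi^{ij,+}&=\lambda_{ij}\,\xi^{ij}+P^iQ^j_{[d]},\\ \eta^{ij,+}&=\mu_{ij}\,\eta^{ij}+Q^jP^i_{[d]},\end{aligned}\qquad i,j=1,\dots,m-1, \tag{7}$$
with state $(\xi,\eta,w,\dots,w_{[d-1]})$ and input $w_{[d]}$. There is no summation, and the $N$ constants $\lambda_{ij},\mu_{ij}$ are the numbers $2,\dots,N+1$ in a fixed order. The system is polynomial and submersive. We use its equilibrium with $w=(2,1,\dots,1)$, where no entry of $P$, $Q$, $XQ$ or $YP$ vanishes.

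**Lemma 1.** *The system $\Sigma_d$ has rational flat outputs $y_P=(P,\theta)$ and $y_Q=(Q,\bar\theta)$ with rational parameterizations. For $y_P$ we have*
$$0\le\operatorname{top}_Pw\le d+N-1,\qquad \operatorname{top}_\theta w=N, \tag{8}$$
*and for $y_Q$ the same holds with $Q,\bar\theta$ in place of $P,\theta$.*

*Proof.* With $s=(\xi_{[-d]},\eta)$, the equations (7) read
$$s^+=\Lambda s+b\,w^0+c,$$
where $\Lambda$ is diagonal with distinct entries and $b,c$ are polynomials in $P_{[-d]},P,P_{[d]}$. No entry of $b$ vanishes at the equilibrium. Hence
$$C=[\,b_{[-1]},\ \Lambda b_{[-2]},\ \dots,\ \Lambda^{N-1}b_{[-N]}\,]$$
is regular there, by the Vandermonde determinant.

Let $\ell$ be the last row of $C^{-1}$ and put $\theta=\ell s$. The product $\ell_{[k]}\Lambda^{i-1}b_{[k-i]}$ is $0$ for $1\le i<N$ and $1$ for $i=N$. Therefore
$$\theta_{[k]}=\ell_{[k]}\Lambda^ks+\gamma_k\quad(0\le k<N),\qquad \theta_{[N]}=\ell_{[N]}\Lambda^Ns+w^0+\gamma_N,$$
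where the $\ell_{[k]}$ and $\gamma_k$ depend only on shifts $P_{[l]}$ with $l\le d+N-1$.

At the equilibrium the rows $\ell\Lambda^k$, $0\le k<N$, are independent, since their product with $C$ is anti-triangular with ones on the antidiagonal. We can thus solve for $s$ and $w^0$, which proves the claims for $y_P$. For $y_Q$ use $s=(\xi,\eta_{[-d]})$, with $Q,w^1$ in place of $P,w^0$. ∎

**Example 1.** For $m=2$, the system is
$$\xi^+=2\xi+PQ_{[d]},\qquad \eta^+=3\eta+QP_{[d]},$$
with scalar $P$ and $Q$. Up to nonvanishing factors,
$$\theta=P_{[d-1]}\xi_{[-d]}-P_{[-d-1]}\eta,\qquad \bar\theta=Q_{[d-1]}\eta_{[-d]}-Q_{[-d-1]}\xi .$$

We next show that every parameterization of (7) resembles one of these two. In Lemmas 2 and 3, the functions $w,\xi,\eta$ are defined on the trajectories of a flat system with *any* number of inputs. They satisfy (7), and $w$ is not constant. A component of a flat output is *active* if $w$ depends on one of its shifts.

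**Lemma 2.** *Every flat output has exactly one of the following two types. For type $P$, all active components $j$ satisfy*
$$\operatorname{top}_jP+d\le\operatorname{top}_jQ,\qquad \operatorname{bot}_jP-d\ge\operatorname{bot}_jQ. \tag{9}$$
*For type $Q$, the same holds with $P$ and $Q$ interchanged.*

*Proof.* Let $(g,h)$ be one of the pairs $(P,Q_{[d]})$ and $(Q,P_{[d]})$. We claim that there are no components $i,j$ with
$$\operatorname{top}_ih>\operatorname{top}_ig\quad\text{and}\quad\operatorname{bot}_jg<\operatorname{bot}_jh. \tag{10}$$
Otherwise put $\partial=\partial^i_{\operatorname{top}_ih}$ and $\partial'=\partial^j_{\operatorname{bot}_jg}$. Choose entries $g^a,h^b$ with $\partial'g^a\ne0$ and $\partial h^b\ne0$. By (7) there is a function $s$ with $s^+=\lambda s+g^ah^b$ and $\lambda\neq0$. The elements $\epsilon_k=\partial\partial's_{[k]}$ vanish for large $|k|$, and
$$\epsilon_{k+1}-\lambda\epsilon_k=\partial\partial'\big(g^a_{[k]}h^b_{[k]}\big).$$
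For $k<0$ both factors on the right are annihilated by $\partial$, and for $k>0$ by $\partial'$. For $k=0$ we have $\partial g=\partial'h=0$, so the right-hand side is $\partial'g^a\,\partial h^b$. Multiplying by $\lambda^{-k}$ and summing over $k$ gives $\partial'g^a\,\partial h^b=0$, a contradiction.

For active components put
$$\tau_i=\operatorname{top}_iQ-\operatorname{top}_iP,\qquad \nu_j=\operatorname{bot}_jP-\operatorname{bot}_jQ .$$
These are well defined in $\mathbb Z\cup\{\pm\infty\}$, since $(P,Q)$ determines $w$. Excluding (10) for the two pairs gives, for all active $i,j$,
$$\tau_i>-d\ \Rightarrow\ \nu_j\ge d,\qquad \nu_j>-d\ \Rightarrow\ \tau_i\ge d .$$
So if one of these numbers exceeds $-d$, all of them are at least $d$, which is type $P$. Otherwise all are at most $-d$, which is type $Q$. ∎

The flat output $y_P$ has type $P$, because $\theta$ is active and $P$ does not depend on it. Likewise $y_Q$ has type $Q$.

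**Lemma 3.** *A step between flat outputs of different types has size at least $m$. Its forward and backward orders are both at least $2d$.*

*Proof.* Let $y=(p,z)$ have type $P$ and $\bar y=(\bar p,z)$ type $Q$. If $w$ depended only on shifts of $z$, the types would agree. Thus both $p$ and $\bar p$ contain active components. From (9) and (2),
$$\operatorname{top}_pP+d\le\operatorname{top}_pQ\le\operatorname{top}_{\bar p}Q+r_2\le\operatorname{top}_{\bar p}P-d+r_2\le\operatorname{top}_pP-d+r_2+\bar r_2 .$$
Since $\operatorname{top}_pQ$ is finite, so is $\operatorname{top}_pP$. Hence $r_2+\bar r_2\ge2d$. The same argument with the lowest shifts gives $r_1+\bar r_1\ge2d$.

For the size, let $e=\operatorname{top}_pw$ and choose $j$ with $\partial w/\partial p^j_{[e]}\neq0$. This derivation annihilates $w_{[k]}$ for $k<0$, and by (9) it annihilates $P$. A suitable multiple $Z_1$ therefore satisfies $Z_1w=X(w)$, where $X(w)$ is the coefficient vector of $X$. In the same way $\bar p$ yields $Z_2$ with $Z_2w=Y(w)$.

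Put $Z_{i+1}=[Z_1,Z_i]$ for $2\le i<m$. By the chain rule, $Z_{i+2}w=(\operatorname{ad}_X^iY)(w)$. Consequently,
$$Z_iw_{[k]}=0\ \text{ for } k<0,\qquad Z_1w,\dots,Z_mw\ \text{ is a basis of }\mathcal K^m. \tag{11}$$
All $Z_i$ lie in $\mathcal T$ and annihilate every shift of $z$. They are thus combinations of the $\partial/\partial p^j_{[k]}$ with $|k|\le k_0$, for some $k_0$.

By (11), the $mM$ derivations $\sigma^lZ_i$ with $0\le l<M$ act on $w,\dots,w_{[M-1]}$ by a regular block-triangular matrix. They are therefore independent. They lie in a space of dimension $(M+2k_0)\dim(p)$. Letting $M\to\infty$ gives $\dim(p)\ge m$. ∎

### B. The Arrangement of the Barriers

Now fix an arbitrary flat system with $m$ inputs. It can be identified with $\Sigma_d$ in many ways, and we consider all of them together.

**Definition 4.** Let $d\ge N$. Take a flat output whose value at the equilibrium is that of $y_P$, and substitute it for $y_P$ in the parameterization of $\Sigma_d$. The resulting functions $(w,\xi,\eta)$ form a *chart of depth $d$*. The unordered partition of all flat outputs into the two types with respect to a chart is a *barrier*, and its two classes are its *sides*. The *depth* of a barrier is the largest depth of a chart that defines it.

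Each chart comes with its own flat outputs $y_P$ and $y_Q$, so both sides are nonempty. By Lemma 3, the depth of a barrier is finite, and flat outputs with a common component are never separated. A shifted chart is again a chart and defines the same barrier.

To compare barriers, we attach to a chart the space
$$V=\{Z\in\mathcal T:\ Zw_{[k]}=0\text{ for all }k<0\}.$$
Then $\sigma^lV$ consists of the elements of $\mathcal T$ that annihilate $w_{[k]}$ for $k<l$. We call a $\mathcal K$-subspace $U\subset\mathcal T$ *closed* if $[U,U]\subset U$ and $\sigma U\subset U$. All $\sigma^lV$ are closed. For a flat output $y$ put
$$e(y)=\max_j\operatorname{top}_jw,\qquad L(y)=\operatorname{span}\{\partial^j_k:\ k\ge e(y),\ 1\le j\le m\}.$$

**Lemma 4.** *For every chart of depth $d$ and all flat outputs $y,\bar y$, the following holds.*

(a) *$\sigma^lL(y)\subset\sigma^kV$ if and only if $l\ge k$.*

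(b) *$\sigma^lV\subset L(y)$ for large $l$.*

(c) *For $1\le l\le d$, we have $L(y)+\sigma^lV=L(\bar y)+\sigma^lV$ if and only if $y$ and $\bar y$ have the same type.*

(d) *If the types differ, $V$ is the smallest closed subspace containing $L(y)$ and $L(\bar y)$.*

*Proof.* Statement (a) is the definition of $e(y)$.

(b) Every $Z\in\mathcal T$ annihilates $\xi_{[k]},\eta_{[k]}$ for sufficiently negative $k$. If $Z\in\sigma^lV$, then by (7) it does so for all $k\le l-d$. Now $y$ is a function of finitely many shifts of $w,\xi,\eta$. So for large $l$, every such $Z$ annihilates $y_{[k]}$ for $k<e(y)$, which means $Z\in L(y)$.

(c) Let $y$ have type $P$. We show that
$$L(y)+\sigma^lV=\{Z\in V:\ ZP_{[k]}=0\text{ for }0\le k<l\}.$$
The inclusion $\subset$ follows from (9). For the converse, take $Z_1\in L(y)$ with $Z_1w=X(w)$ as in Lemma 3. If $Z$ belongs to the right-hand side, $Zw$ is a multiple of $X(w)$. Subtracting a multiple of $Z_1$ therefore leaves an element of $\sigma V$ which still belongs to the right-hand side. We continue with $\sigma Z_1,\dots,\sigma^{l-1}Z_1$.

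For type $Q$ the same formula holds with $Q$ in place of $P$. The two spaces differ because $Z_1Q\ne0$.

(d) A closed subspace containing $L(y)$ and $L(\bar y)$ contains the derivations $Z_i$ of (11), constructed for the step of size $m$. It also contains their shifts $\sigma^kZ_i$, $k\ge0$. These span $V$ modulo $\sigma^lV$ for every $l$. Now apply (b). ∎

By (a), the space $V$ determines every $L(y)$. By (c), it then determines the barrier. Charts whose spaces $V$ differ by a power of $\sigma$ thus define the same barrier.

**Theorem 2.** *For every flat system with $m\ge2$ inputs, the barriers have the following properties.*

(a) *Two different barriers do not cross: a side of the first is disjoint from a side of the second.*

(b) *If two flat outputs are related by a step of size $m$ and forward order $\rho$, at most $\rho+1$ barriers separate them.*

(c) *The flat outputs $y_P,y_Q$ of a chart are separated by the barrier of this chart and by no other.*

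*Proof.* (a) Distinguish the data of two charts by the indices $1$ and $2$. Put $t(y)=e_2(y)-e_1(y)$, so that $L_2(y)=\sigma^{t(y)}L_1(y)$.

By Lemma 4(b), $\sigma^lV_1\subset V_2$ for large $l$. By Lemma 4(a), every such $l$ satisfies $l\ge t(y)$ for all $y$. Let $\alpha$ be the smallest such $l$. By symmetry there is a largest $\beta$ with $V_2\subset\sigma^\beta V_1$, and
$$\beta\le t(y)\le\alpha\qquad\text{for all }y .$$
If $\alpha=\beta$, then $V_2=\sigma^\alpha V_1$ and the barriers coincide. So $\alpha>\beta$.

Suppose that the first barrier separates $y$ and $\bar y$, and let $l=\max(t(y),t(\bar y))$. The closed space $\sigma^{-l}V_2$ contains $L_1(y)$ and $L_1(\bar y)$. By Lemma 4(d) it contains $V_1$, so $l=\alpha$. Thus the two sides cannot both contain a flat output with $t<\alpha$. The same argument applies to the second barrier. We obtain sides $\mathcal H_1,\mathcal H_2$ of the two barriers with
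$$t=\alpha\ \text{ on }\mathcal H_1,\qquad t=\beta\ \text{ on }\mathcal H_2. \tag{12}$$
These sides are disjoint.

(b) By Lemma 4(d), the space $V$ of a chart that separates $y$ and $\bar y$ is determined, up to a power of $\sigma$, by the integer $e(y)-e(\bar y)$. By (2) this integer lies between $-\bar r_2$ and $r_2$.

(c) Let the given chart have index $1$ and depth $d$. The symbols $P,\theta,y_P,y_Q$ refer to it. Suppose that a different barrier, defined by a chart of depth $d'\ge N$, also separates $y_P$ and $y_Q$. Each of the disjoint sides in (12) then contains exactly one of them. We treat the case $y_P\in\mathcal H_2$, $y_Q\in\mathcal H_1$. The other case follows by interchanging $P$ and $Q$.

Shift the second chart so that $\beta=0$. Then $\alpha\geq1$ and $\sigma^\alpha V_1\subset V_2\subset V_1$. We bound $\alpha$ from below and from above.

Since the barriers differ, there is a flat output $y\notin\mathcal H_1\cup\mathcal H_2$. Write $t=t(y)$. The second barrier does not separate $y$ from $y_Q$, so Lemma 4(c) gives
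$$\sigma^tL_1(y)=L_2(y)\subset\sigma^\alpha L_1(y_Q)+\sigma^{d'}V_2\subset\sigma^{\min(\alpha,d')}V_1 .$$
Hence $t\ge\min(\alpha,d')\ge1$. The first barrier does not separate $y$ from $y_P$, and $L_1(y_P)=L_2(y_P)$. So
$$L_2(y)\subset\sigma^tL_1(y_P)+\sigma^{t+d}V_1\subset\sigma V_2+\sigma^{t+d-\alpha}V_2 .$$
As $L_2(y)\not\subset\sigma V_2$, we get $t+d\le\alpha$. In particular $t<\alpha$, so $t\ge d'$, and
$$\alpha\ge d+d'\ge d+N. \tag{13}$$

For the upper bound consider the flat outputs $y^{(l)}=(P,\theta_{[l]})$. They share components with $y_P$ and hence lie in $\mathcal H_2$. Let $e_P=\operatorname{top}_Pw$ as in (8). In the coordinates of $y_P$, the space $L_2(y^{(l)})=L_1(y^{(l)})$ is spanned by
$$\partial/\partial P^i_{[k]},\quad \partial/\partial\theta_{[k+l]},\qquad k\ge\max(e_P,N-l).$$
For $l=N-\alpha$ it is contained in the closed space
$$U=\{Z\in\mathcal T:\ ZP_{[k]}=0\text{ for all }k<\alpha\}.$$
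So is $L_2(y_Q)\subset\sigma^\alpha V_1$. Lemma 4(d) for the second chart yields $V_2\subset U$.

For $l=N$, on the other hand, we see that $\partial/\partial P^1_{[e_P]}\in V_2$. Therefore $\alpha\le e_P\le d+N-1$, which contradicts (13). ∎

**Remark 1.** A family of partitions that do not cross, with finitely many between any two points, can be identified with the edges of a tree [13]. In this picture, (c) says that both ends of every edge carry flat outputs. The following proofs use only Theorem 2 itself.

### C. The Invariant

Let $\mathcal D$ be the set of depths of barriers. It depends only on $m$, since all flat systems with $m$ inputs can be identified with the trivial one. It is infinite, since charts of every depth $d\ge N$ exist. Let
$$W=\langle\, s_D,\ D\in\mathcal D\ \mid\ s_D^2=1\,\rangle$$
be the corresponding free product of groups of order two.

Consider the finitely many barriers that separate $y$ from $\bar y$. By Theorem 2(a), their sides containing $y$ are totally ordered by inclusion. If the depths are $D_1,\dots,D_k$, listed from the smallest side to the largest, we put
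$$\omega(y,\bar y)=s_{D_1}\cdots s_{D_k}\in W .$$
This construction uses only the functions and the shift $\delta$. Hence $\Omega(\Phi)=\omega(\Phi(y),y)$ depends only on $\Phi\in G_m$, and not on the system or on $y$.

**Theorem 3.** *For every $m\ge2$, the map $\Omega:G_m\to W$ is a surjective group homomorphism with the following properties.*

(a) *If $y$ and $\Phi(y)$ have a common component, then $\Omega(\Phi)=1$.*

(b) *If $s_D$ occurs in the reduced word $\Omega(\Phi)$, the forward and backward orders of $\Phi$ are both at least $2D$.*

(c) *Every element of $W$ is the image of a rational transformation with rational inverse.*

*Proof.* Take three flat outputs $y_1,y_2,y_3$. A barrier that separates two of them isolates exactly one from the other two. Let $\omega_i$ be the word of the barriers that isolate $y_i$, ordered by inclusion of the sides containing $y_i$.

The barriers between $y_1$ and $y_2$ are those that isolate $y_1$ and those that isolate $y_2$. The side containing $y_1$ omits $y_3$ for the former and contains $y_3$ for the latter. So the former come first, and $\omega(y_1,y_2)=\omega_1\omega_2^{-1}$. The same holds for the other pairs, which gives
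$$\omega(y_1,y_2)\,\omega(y_2,y_3)=\omega(y_1,y_3).$$
With $y_1=\Phi(\Psi(y))$, $y_2=\Psi(y)$ and $y_3=y$, this is $\Omega(\Phi)\Omega(\Psi)=\Omega(\Phi\circ\Psi)$.

Properties (a) and (b) follow from Lemma 3.

For $D\in\mathcal D$, choose a barrier of depth $D$ and a chart that defines it. By Theorem 2(c), its flat outputs satisfy $\omega(y_Q,y_P)=s_D$. By Lemma 1, the transformation between them is rational in both directions and regular at the equilibrium. After subtracting constants it belongs to $G_m$. Compositions of these transformations prove (c) and surjectivity. ∎

For $R\ge0$, call a step *$R$-simple* if its size is less than $m$, or its forward order is at most $R$, or its backward order is at most $R$. This includes all static transformations and all replacements of a single component. It also includes all transformations between forward-flat outputs or between backward-flat outputs, whether they are regular or not.

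**Corollary 1.** *For $m\ge2$ and every $R$, the $R$-simple steps and all their conjugates generate a subgroup of infinite index in $G_m$. The quotient by this subgroup still maps onto a free product of infinitely many groups of order two.*

*Proof.* Compose $\Omega$ with the map that deletes the finitely many generators $s_D$ with $2D\le R$. The kernel is normal, and by Theorem 3 it contains all $R$-simple steps. ∎

Finally, one might try to bypass a barrier with auxiliary signals. In the next statement, the bound on the size in the definition of $R$-simple steps remains the original number $m$.

**Corollary 2.** *Let (1) be flat with $m\ge2$ inputs, and let $R\ge0$. There are flat outputs $y_1,y_2,\dots$ with the following property. If any number of redundant inputs is added and $i\ne j$, no flat output of the form $(y_i,v)$ can be joined to one of the form $(y_j,\bar v)$ by finitely many $R$-simple steps.*

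*Proof.* Choose distinct $D_1,D_2,\dots\in\mathcal D$ with $2D_i>R$. Fix a flat output $y$, and choose $y_i$ with $\omega(y_i,y)=s_{D_i}$. Then $\omega(y_i,y_j)=s_{D_i}s_{D_j}$, so a chart of depth $D_i$ gives $y_i$ and $y_j$ different types.

The functions of this chart also satisfy (7) on the trajectories of the extended system. They are expressed by $y_i$ alone, and also by $y_j$ alone. Hence $(y_i,v)$ and $(y_j,\bar v)$ have different types. Every chain between them contains a step that changes the type, and by Lemma 3 this step is not $R$-simple. ∎

**Remark 2.** The invariant cannot be read off from the linearization at the equilibrium. The linear part of $\Phi\in G_m$ is an invertible matrix over $\mathbb R[\delta,\delta^{-1}]$. By the Euclidean algorithm it is a product of steps of size one. Composing $\Phi$ with the inverse of its linear part therefore does not change $\Omega(\Phi)$. So every word in $W$ is attained by a transformation whose linear part is the identity.

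## IV. Conclusion

We have studied how the flat outputs of a discrete-time system are related near an equilibrium. Under constant-rank assumptions, the construction of [5], [6] followed by replacements of single components yields all forward-flat outputs. With shifts in both directions and at least two inputs, the flat outputs are divided by a tree of barriers, and the group of transformations maps onto an infinite free product. This holds for every such flat system, including the linear ones. Any set of rules that generates all flat outputs from one must therefore change $m$ components at once, with unbounded numbers of both forward- and backward-shifts.

The invariant is an obstruction, and we do not claim that it classifies flat outputs. Two questions remain: to find generators for the kernel of $\Omega$, and to decide whether Theorem 1 holds without its rank assumptions once redundant inputs are allowed.
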